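\documentclass{article}
\usepackage{amsmath}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}

\begin{document}

\title{On the Prefactor and the Isolated Eigenvalue\\ at the Bray--Moore Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the saddle point expansion of the annealed number of Thouless-Anderson-Palmer solutions of the Sherrington-Kirkpatrick model, each counted with the sign of its Hessian determinant. One integration by parts, with no anticommuting variables, gives two results of Parisi and Rizzo at any free energy: on a real saddle point that breaks supersymmetry, the leading prefactor vanishes and the Aspelmeier-Bray-Moore condition for a zero isolated eigenvalue holds. If the saddle point is non-degenerate, the same identity controls all orders in $1/N$. For the total number of solutions every order vanishes, as found by Kurchan. The extension of this last statement to fixed free energy, claimed by Parisi and Rizzo, is incorrect: on such a saddle point the $1/N$ term is a non-zero multiple of the parameter conjugate to the free energy.
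\end{abstract}

\section{Introduction}

The number of solutions of the Thouless-Anderson-Palmer (TAP) equations \cite{TAP} of the Sherrington-Kirkpatrick (SK) model was computed by Bray and Moore (BM) \cite{BM}. In this computation the modulus of the determinant of the Hessian is dropped, so that solutions are counted with a sign. The signed count has a supersymmetry (SUSY), which the BM saddle point breaks \cite{K,CGPM}. Kurchan \cite{K} deduced that, for the total number of solutions, the prefactor of the BM exponential vanishes at every order in $1/N$. Later Aspelmeier, Bray and Moore (ABM) \cite{ABM} found an isolated eigenvalue in the TAP Hessian. They expressed its vanishing as an identity $2\beta^2H=1$ between one-dimensional integrals, which they checked numerically.

Parisi and Rizzo (PR) \cite{PR} connected the two facts at arbitrary free energy. They construct an action of four commuting and four anticommuting variables and determine a SUSY transformation of it. From this they deduce that the fermionic block of its Hessian is singular, and they relate that block to $1-2\beta^2H$. They treat the higher orders by Kurchan's induction. A superspace form of the leading order argument is given in \cite{KD}. The zero mode has also been studied by the cavity method \cite{R}, where single-site integrations by parts are used to recover the BM equations, and with two groups of replicas \cite{MLC}. An extension to the replicated action is stated in \cite{DL}, with the proof left to a separate work that we have not seen.

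Here we give a proof that needs neither the superaction, nor its symmetry transformation, nor an induction. Let $u$ be the parameter conjugate to the free energy, so that fixing $u=0$ gives the total count. On a saddle point that breaks SUSY we prove the following.
\begin{itemize}
\item[(A)] The factor that multiplies the Gaussian integral at leading order vanishes for every $u$ (section \ref{sec:I}).
\item[(B)] If the saddle point is non-degenerate, the prefactor of the total count vanishes at all orders in $1/N$. If it is non-degenerate and real, and $u\neq0$, the term of order $1/N$ is \emph{not} zero, whether $u$ or the free energy is held fixed (section \ref{sec:II}).
\item[(C)] If the saddle point is real, as the BM one is, then $2\beta^2H=1$ for every $u$ (section \ref{sec:iso}).
\end{itemize}
Thus there is one claim of \cite{PR} that we do not prove, because it is false: the vanishing at all orders at any given free energy, which is repeated in \cite{R,DL}. In section \ref{sec:II} we replace it by an identity valid at all orders and locate the step that fails.

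As in \cite{K,PR}, the statements concern the expansion around a given saddle point. We do not prove that the BM saddle point exists, that it is non-degenerate, or that it dominates the integral. Sections \ref{sec:def} and \ref{sec:mac} redo the BM computation exactly at finite $N$ and give the precise definitions. The whole argument then rests on eq.~(\ref{key}).

\section{The Signed Number of Solutions}
\label{sec:def}

The couplings $J_{ij}=J_{ji}$, $i<j$, are independent centered Gaussian variables of variance $1/N$, and $J_{ii}=0$. An overline denotes their average. We put
\[
y=\tanh^{-1}m,\qquad y'=\frac1{1-m^2},\qquad q=\frac1N\sum_i m_i^2,\qquad \epsilon=\frac{\beta^2}{N},
\]
and $v(m)=\frac12\ln(1-m^2)+my-\ln2$, so that $v'=y$. The TAP free energy multiplied by $\beta$, its gradient and its Hessian are
\begin{align}
F&=-\beta\sum_{i<j}J_{ij}m_im_j+\sum_i v(m_i)-\frac{N\beta^2}{4}(1-q)^2,\\
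G_i&=y_i+\beta^2(1-q)m_i-\beta(Jm)_i,\\
A&=A_0-2\epsilon\,mm^T,\qquad A_0={\rm diag}\bigl(y_i'+\beta^2(1-q)\bigr)-\beta J .
\label{hess}
\end{align}
On a solution of $G=0$ we may follow BM and replace $F$ by
\begin{equation}
\tilde F=F-\tfrac12\,m\cdot G=\sum_i g(m_i)-\frac{N\beta^2}{4}(1-q^2),\qquad g=v-\tfrac12my .
\end{equation}
This does not depend on $J$. Note that $g'=(y-my')/2$.

Let $\vartheta(q)$ be a smooth function with compact support in $(0,1)$, equal to one near the saddle point under study. It removes the paramagnetic solution and does not affect the expansion. We take $N$ so large that $q>2/N$ on its support. Labeling the solutions by $\alpha$, the signed count is
\begin{equation}
Z(u)=\overline{\sum_\alpha\vartheta(q^\alpha)\,e^{uF(m^\alpha)}\,{\rm sign}\det A(m^\alpha)}
=\int dm\;\vartheta(q)\,e^{u\tilde F}\;\overline{\delta(G)\det A}.
\label{Z}
\end{equation}
The second equality is the Kac-Rice formula. It holds for a smooth Gaussian field $G$ whose covariance matrix is non-singular at each point \cite[Chapter 6]{AW}, and for $q>2/N$ this condition follows from (\ref{var}) below. The signed density of solutions with $F=Nf$ is
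\begin{equation}
\rho(f)=\int_{-i\infty}^{i\infty}\frac{du}{2\pi i}\,e^{-Nuf}Z(u).
\label{rho}
\end{equation}

\section{The Macroscopic Integral}
\label{sec:mac}

We write $\delta(G)=\int\prod_i\frac{dx_i}{2\pi i}\,e^{x\cdot G}$, with each $x_i$ on the imaginary axis. Completing the square in $J$ produces the exponential of
\begin{equation}
\frac\epsilon2\sum_{i<j}(x_im_j+x_jm_i)^2=\sum_i\Bigl(\frac{\beta^2q}{2}-\epsilon m_i^2\Bigr)x_i^2+\frac\epsilon2(x\cdot m)^2 ,
\label{var}
\end{equation}
and adds $\epsilon(x_im_j+x_jm_i)$ to the off-diagonal entries of $A$. Let $r$ and $\tau$ be independent centered Gaussian variables of variance $\epsilon$. For any matrix $C$ independent of $J$,
\begin{equation}
e^{\epsilon(x\cdot m)^2/2}={\rm E}_r\,e^{r\,x\cdot m},\qquad
\overline{\det(C-\beta J)}={\rm E}_\tau\det(C+i\tau).
\end{equation}
The second formula is the classical expansion in matchings \cite{GG}. In the sum over permutations a coupling survives the average only if it appears twice, that is, in a transposition. The principal minor of $C$ obtained by deleting $2n$ given indices therefore has coefficient $(2n-1)!!\,(-\epsilon)^n={\rm E}(i\tau)^{2n}$.

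We use the BM variables $B=\beta^2(1-q)+i\tau$ and $\Delta=-\beta^2(1-q)-r$, and impose the value of $q$ with an imaginary multiplier $\lambda$. The exponential factors combine into $\exp\bigl(N\Sigma_0+\sum_iS(m_i,x_i)\bigr)$, where
\begin{align}
\Sigma_0&=-\lambda q-(B+\Delta)(1-q)+\frac{B^2-\Delta^2}{2\beta^2}-\frac{u\beta^2}{4}(1-q^2),
\label{S0}\\
S&=\lambda m^2+ug(m)+x(y-\Delta m)+\Bigl(\frac{\beta^2q}{2}-\epsilon m^2\Bigr)x^2 .
\label{S}
\end{align}
The Hessian has become ${\rm diag}(a_i)+\epsilon(xm^T+mx^T-2mm^T)$, where $a_i=a(m_i,x_i)$ and
\begin{equation}
a=y'+B-2\epsilon mx .
\label{a}
\end{equation}
This is a diagonal matrix plus a matrix of rank two, so its determinant is
\begin{equation}
-\beta^4\Bigl(\prod_ia_i\Bigr)\det\Bigl(L+\frac1N\sum_iR_i\Bigr),
\label{rank2}
\end{equation}
with
\[
L=\frac1{\beta^2}\begin{pmatrix}0&1\\1&2\end{pmatrix},\qquad
R_i=\frac1{a_i}\begin{pmatrix}m_i^2&m_ix_i\\m_ix_i&x_i^2\end{pmatrix}.
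\]
For a single site put $(s_1,s_2)=(m,x)$ and
\[
[\varphi]=\int_{-1}^1dm\int_{-i\infty}^{i\infty}\frac{dx}{2\pi i}\,\varphi\,e^S ,
\]
and define
\begin{equation}
I=[a],\qquad K_{kl}=\frac{[s_ks_l]}{I},\qquad M=L+K,\qquad \Sigma_N=\Sigma_0+\ln I .
\end{equation}
A $2\times2$ determinant is a quadratic form in the entries, and $\det R_i=0$. Hence no $R_i$ appears twice in the expansion of (\ref{rank2}). Integration over the sites gives a factor $I^N$ and replaces each $R_i$ by $K$. The part quadratic in $K$ has $N(N-1)$ terms rather than $N^2$. We obtain the exact formula
\begin{equation}
\begin{split}
Z(u)&=-\Bigl(\frac{N\beta}{2\pi}\Bigr)^2\int\frac{d\lambda}{i}\,dq\,\frac{dB}{i}\,d\Delta\;\vartheta(q)\,W\,e^{N\Sigma_N},\\
W&=\det M-\frac1N\det K .
\end{split}
\label{exact}
\end{equation}

Convergence is ensured by integrating over $x$ first and over $\lambda$ last. The $x$ integral gives a Gaussian in $y-\Delta m$ of variance $\beta^2q-2\epsilon m^2>0$, and every other factor grows at most exponentially in $|y|$. So the brackets converge, they grow at most exponentially in $|\Delta|$, and there are no boundary terms at $m=\pm1$. They are also analytic in all the parameters, including $\epsilon$ near zero. The $\lambda$ integral is the Fourier inversion of a smooth function of $q$ with compact support.

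At $\epsilon=0$ the function $\Sigma_N$ is the BM action $\Sigma$, with
\begin{equation}
I=\int_{-1}^1\frac{dm}{\sqrt{2\pi\beta^2q}}\,(y'+B)\exp\Bigl(\lambda m^2+ug-\frac{(y-\Delta m)^2}{2\beta^2q}\Bigr).
\label{IBM}
\end{equation}
A \emph{saddle point} is a stationary point $p_*$ of $\Sigma$ in the variables $p=(q,\lambda,B,\Delta)$, with $0<q<1$ and $I\ne0$. To treat (\ref{rho}) we include $u$ in $p$ and add $-uf$ to the action. Everything below applies to both cases. The saddle point is \emph{real} if $\lambda,B,\Delta,u$ are real, and \emph{non-degenerate} if the Hessian $\Sigma''(p_*)$ is invertible. It \emph{breaks SUSY} if the vector $\xi$ with components
\begin{equation}
\xi_1=-2\lambda-\frac u2(B+\Delta),\qquad \xi_2=B+\Delta+\frac{u\beta^2q}{2}
\label{xi}
\end{equation}
is not zero there. This is the same notion as in \cite{PR}, see the end of section \ref{sec:II}.

The expansion around a non-degenerate saddle point is the usual one. Given $\varphi$ analytic in $(p,1/N)$ near $(p_*,0)$, we put $p=p_*+\zeta/\sqrt N$ and expand $\varphi\,e^{N\Sigma_N-N\Sigma(p_*)}$ in powers of $N^{-1/2}$. Each coefficient is a polynomial in $\zeta$ times $e^{\zeta\cdot\Sigma''\zeta/2}$, and is integrated by Wick's rule. Odd orders drop out by parity. Since $N(\Sigma_N-\Sigma)$ is analytic in $(p,1/N)$, the series for $\varphi=1$ starts with a non-zero constant. We divide by that series and call the result $\lla\varphi\rra$. For any first order derivative $X$ in $p$ we have
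\begin{equation}
\lla\varphi\rra=\varphi(p_*,0)+O(1/N),\qquad
\lla e^{-N\Sigma_N}X(\varphi\,e^{N\Sigma_N})\rra=0 .
\label{wick}
\end{equation}
The second relation holds at all orders, because Wick's rule gives zero on the derivative of a polynomial times the Gaussian.

The contribution of $p_*$ to (\ref{exact}) is $e^{N\Sigma(p_*)}\lla W\rra$ times a series with non-zero constant term. For (\ref{rho}) there is a further factor $N^{-1/2}$ from the $u$ integral. The prefactor therefore vanishes to a given order exactly when $\lla W\rra$ does.

\section{The Prefactor at Leading Order}
\label{sec:I}

Consider the derivatives
\begin{equation}
X_1=\partial_B-\partial_\Delta-\frac u2\partial_\lambda,\quad
X_2=\frac2{\beta^2}\partial_q-\frac u2(\partial_B-\partial_\Delta),\quad
T=\partial_m-\frac u2\partial_x ,
\end{equation}
and put $w=x-um/2$. Differentiating (\ref{S0}), (\ref{S}) and (\ref{a}) we find, for $k=1,2$,
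\begin{equation}
X_k\Sigma_0=(L\xi)_k,\qquad X_kS=s_kw,\qquad X_ka=Ts_k,\qquad TS=wa-\xi\cdot s .
\label{table}
\end{equation}
The last three relations give
\begin{equation}
X_k(a\,e^S)=T(s_ke^S)+s_k\,(\xi\cdot s)\,e^S .
\end{equation}
The first term on the right integrates to zero over $m$ and $x$. Hence $X_k\ln I=(K\xi)_k$, and
\begin{equation}
X_k\Sigma_N=(M\xi)_k .
\label{key}
\end{equation}
This holds identically in the parameters, both at finite $N$ and at $\epsilon=0$.

On a saddle point, at $\epsilon=0$, the left hand side vanishes. If SUSY is broken, $\xi$ is then a non-zero null vector of $M$, and
\begin{equation}
W(p_*,0)=\det M=0 .
\label{detM}
\end{equation}
This proves (A). We also note that on a real SUSY-breaking saddle point
\begin{equation}
M_{11}\neq0,\qquad \xi_2\neq0 .
\label{nonzero}
\end{equation}
Indeed $IM_{11}=[m^2]$ is the integral over $m$ of a positive function. If $\xi_2$ were zero, $(M\xi)_1=0$ would then force $\xi_1=0$ as well.

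\section{The Prefactor at All Orders}
\label{sec:II}

By (\ref{table}), both $X_2[m^2]$ and $X_1[mx]$ are equal to $[m^2xw]$. Since $L$ is constant, only the derivatives of $1/I$ survive in the combination
\[
X_2M_{11}-X_1M_{12}=-K_{11}(K\xi)_2+K_{12}(K\xi)_1=-\xi_2\det K .
\]
In the same way (\ref{key}) gives $M_{11}X_2\Sigma_N-M_{12}X_1\Sigma_N=\xi_2\det M$. Therefore
\begin{equation}
X_2\bigl(M_{11}e^{N\Sigma_N}\bigr)-X_1\bigl(M_{12}e^{N\Sigma_N}\bigr)=N\xi_2\,W e^{N\Sigma_N}.
\end{equation}
Suppose that $\xi_2\neq0$ at the saddle point, and divide by it. From (\ref{xi}) we have $X_k\xi_l=u\,\delta_{kl}$, so that
\begin{equation}
NWe^{N\Sigma_N}=X_2\Bigl(\frac{M_{11}}{\xi_2}e^{N\Sigma_N}\Bigr)-X_1\Bigl(\frac{M_{12}}{\xi_2}e^{N\Sigma_N}\Bigr)+\frac{uM_{11}}{\xi_2^2}e^{N\Sigma_N}.
\end{equation}
The first two terms on the right are total derivatives. This remains true when $u$ is integrated, because the $X_k$ do not contain $\partial_u$. On a non-degenerate saddle point, (\ref{wick}) now gives, at all orders,
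\begin{equation}
\lla W\rra=\frac1N\,\lla\,uM_{11}/\xi_2^2\,\rra .
\label{all}
\end{equation}
If $\xi_2=0$ at the saddle point, then $\xi_1\ne0$, and the same computation holds with the indices $1$ and $2$ exchanged.

For the total count $u$ is fixed at zero, so the whole series vanishes. On a real saddle point with $u\neq0$, eqs.~(\ref{nonzero}) and (\ref{all}) give instead
\begin{equation}
\lla W\rra=\frac cN+O(N^{-2}),\qquad c=\frac{uM_{11}}{\xi_2^2}\bigg|_{p_*,\,\epsilon=0}\neq0 .
\label{first}
\end{equation}
This proves (B). The division by $\xi_2$ is the counterpart, in commuting variables, of a standard device of supersymmetric localization, see \cite{SZ}.

Since (\ref{first}) contradicts \cite{PR}, we compare the two computations, using the equation numbers of the arXiv version. Their $x$ is our $w$. Their commuting variables $r',t',\lambda'$ (we add the primes) are related to ours by
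\[
B=t'+\beta^2(1-q),\qquad \Delta=-r'-\beta^2(1-q)+\frac{u\beta^2q}{2},
\]
\[
\lambda=\lambda'-\frac u2\bigl(r'+\beta^2(1-q)\bigr)+\frac{u^2\beta^2q}{8}.
\]
With this substitution, (\ref{exact}) is their integral (28) with the anticommuting variables integrated out. Here the term $q^2u^2\beta^2/4$ in their (29) is to be read with a minus sign, as follows from their (23). In their transformation (31) the coefficients of $\delta\rho$ and $\delta\mu$ are $-\xi_2/\beta$ and $-(\xi_1+u\xi_2/2)/\beta$, so the two definitions of SUSY breaking agree.

The induction in \cite{PR} assumes, in eq.~(46), that the generator of the transformation squares to zero. This fails for $u\neq0$. Applied twice, their microscopic transformation (8) sends $\bar\psi_i$ to $\pm u\psi_i$, and the macroscopic one sends $\mu$ to $\pm u\bar\rho$. In our computation the same obstruction appears as $X_k\xi_l=u\,\delta_{kl}$. Their leading order argument does not use this assumption and is unaffected.

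\section{The Isolated Eigenvalue}
\label{sec:iso}

Following ABM, let $H=m\cdot A_0^{-1}m/N$. From (\ref{hess}),
\begin{equation}
\det A=(1-2\beta^2H)\det A_0,\qquad A\,(A_0^{-1}m)=(1-2\beta^2H)\,m .
\label{rank1}
\end{equation}
Thus the rank one term creates a zero eigenvalue precisely when $2\beta^2H=1$, and the eigenvector is then $A_0^{-1}m$. As in \cite{ABM,PR}, the quantity to be computed is the saddle point value of $H$.

The BM weight is the integrand of (\ref{Z}) with $\det A_0$ in place of $\det A$. Call its integral $Z_0$. By (\ref{rank1}), the mean of $1-2\beta^2H$ with this weight is $Z/Z_0$. The derivation of (\ref{exact}) applies to $Z_0$ with a single change: the entry $L_{22}=2/\beta^2$ is replaced by zero. The two integrals have the same action, so the ratio of their leading contributions at a saddle point is
\begin{equation}
1-2\beta^2H=\frac{\det M}{\det M-2M_{11}/\beta^2}.
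\label{H}
\end{equation}
On a real SUSY-breaking saddle point the numerator vanishes by (\ref{detM}), and the denominator does not by (\ref{nonzero}). This proves (C).

Let us check that this is the identity tested numerically by ABM. On the BM solution $B=0$. Let $\langle\cdot\rangle$ be the normalized average with the integrand of (\ref{IBM}), let $z=y-\Delta m$, and put
\[
A_1=\langle(1-m^2)mz\rangle,\quad A_2=\langle(1-m^2)z^2\rangle,\quad A_3=\langle(1-m^2)m^2\rangle .
\]
The $x$ integral replaces $x$ by $-z/(\beta^2q)$ and $x^2$ by $(z^2-\beta^2q)/(\beta^2q)^2$. Stationarity in $\lambda$ gives $\langle m^2\rangle=q$. Hence
\[
M_{11}=A_3,\qquad M_{12}=\frac{q-A_1}{\beta^2q},\qquad M_{22}=\frac2{\beta^2}+\frac{A_2-\beta^2q(1-q)}{\beta^4q^2},
\]
and (\ref{H}) becomes
\begin{equation}
H=\frac{A_3q^2}{(q-A_1)^2+A_3\bigl(\beta^2q(1-q)-A_2\bigr)},
\end{equation}
which is eq.~(10) of \cite{ABM}.

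\section{Conclusions}

The consequences of SUSY breaking considered here all follow from eq.~(\ref{key}). Two combinations of the BM saddle point equations take the form $M\xi=0$, and the determinant of this same $2\times2$ matrix controls both the leading prefactor and the isolated eigenvalue. Either $\xi=0$ and the saddle point is supersymmetric, or the determinant vanishes.

Beyond the leading order the cancellation is complete for the total count, but not at $u\neq0$. On a real, non-degenerate, SUSY-breaking saddle point, eq.~(\ref{first}) shows that the ratio of the contributions to $Z$ and $Z_0$ is
\begin{equation}
-\frac{u\beta^2}{2N\,(B+\Delta+u\beta^2q/2)^2}+O(N^{-2}).
\end{equation}
The sign has a natural interpretation, which plays no part in the proof. In the picture of \cite{ABM,AM} each minimum is paired with a saddle of slightly higher free energy. The two cancel exactly in the total count, as the Morse theorem requires. The weight $e^{uF}$, however, favors the minimum for $u<0$ and the saddle for $u>0$, so an exact cancellation at each free energy is not to be expected.

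We have treated only the annealed computation. The replicated action, and the behavior of the eigenvector at the lower band edge discussed in \cite{PR}, are outside the scope of this paper.

\end{document}
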